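\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defi}{\triangleq}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\tG}{\widetilde{\mathbf{G}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{Zoom-Grad: Minimax Optimal Selection of the Mini-Batch Size\\ under an Unknown Cost of Fidelity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
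We study gradient estimation from $T$ queries to $N$ mini-batch oracles whose variances are set by an unknown cost-fidelity function. The EE-Grad algorithm of Donmez, Raginsky and Singer tries every oracle and needs prior bounds on the noise, and its error grows with the largest variance. We propose an algorithm, \emph{Zoom-Grad}, that needs no such bounds. Once $T$ exceeds a constant multiple of $\ln N$, its mean squared error is at most $1+O(\eps)$ times that of the optimal oracle, where
\[
\eps\asymp\Big[\tfrac1T\ln\Big(1+\sqrt{N^3/T}\Big)\Big]^{1/3}
\]
and all constants are absolute. A lower bound for arbitrary procedures matches this rate in every fixed dimension. Thus the number of queries needed to compete with the optimal oracle is logarithmic in $N$. We also sharpen the gap-dependent guarantee of EE-Grad, and derive convergence rates for strongly convex objectives.
\end{abstract}

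\section{Introduction}
Stochastic gradient descent (SGD) minimizes a function $F:\mathbb{R}^d\to\mathbb{R}$ through the updates $\bw_{k+1}=\bw_k-\eta_k\bG(\bw_k)$, and its progress depends on how well $\bG(\bw_k)$ approximates $\nabla F(\bw_k)$ \cite{BCN}. When accuracy has a price, a fixed budget buys either a few accurate gradients or many crude ones. Donmez, Raginsky and Singer \cite{DRS} modeled this choice by $N$ mini-batch oracles, one for each feasible mini-batch size, with variances determined by an unknown cost function. Their algorithm, EE-Grad, treats the oracles as the arms of a bandit for $T$ rounds. Their main theorem bounds its excess mean squared error over the optimal oracle by $O(\ln T/T^2)$. The constant involves the dimension, the inverse gaps between the variances, and two prior bounds on the noise, and the algorithm requires $T\ge2N$.

Allocation among unbiased sources of unknown variance goes back at least to Richter \cite{Richter}. Neufeld, Gy\"orgy, Schuurmans and Szepesv\'ari \cite{NGSS} reduced it to a bandit problem. For averages of observations in $[0,1]$, they obtained logarithmic gap-dependent bounds and a worst-case excess error of order $\sqrt N\,T^{-3/2}$. Masoumian, Kiyani and Yassaee \cite{MKY} obtained this order, up to a logarithm, for Gaussian sources with a known bound on the covariances, together with a lower bound for unbiased estimators. Bhat, Luo and Saha \cite{BLS} recently studied the selection of a low-noise source within a bandit problem with bounded noise. These methods examine every source, and their worst-case guarantees deteriorate with the range or the variance of the noisiest one.

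In this paper, we determine the minimax excess error in the model of \cite{DRS}, measured relative to the \emph{smallest} variance. It has order $\sqrt{N/T}$ when $N^3\le T$, and it never exceeds the order $(\ln N/T)^{1/3}$ once $T$ is at least a constant multiple of $\ln N$. Our algorithm, Zoom-Grad, attains it knowing only $N$ and $T$, with no dependence on the dimension or on the largest variance. With a second sampling schedule, it gives a $\ln T/T^2$ bound from which the dimension and both prior bounds have disappeared. We then carry these guarantees over to strongly convex objectives and work out an example.

The gain in $N$ comes from a feature of the model that the analysis in \cite{DRS} leaves unused: the precision of an oracle is its mini-batch size times a decreasing function of that size. Revenue in posted pricing has the same form, and the exponent $1/3$ and geometric grids are familiar there \cite{KL,BDHN}. We borrow adaptive refinement from Lipschitz bandits \cite{KSU,BMSS}, which has also been applied to pricing \cite{PS}, and our confidence levels follow the idea of MOSS \cite{AB}. Scale-free confidence bounds under a kurtosis condition appear in \cite{Lat}. A further difficulty arises in our problem. An oracle of arbitrarily large variance can look noiseless with positive probability, and one of its answers can then ruin the mean squared error. We control this effect through the averaging inside a mini-batch and two clipping steps.

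\section{Cost-Fidelity Model and Monotonicity of Mini-Batch Oracles}
\label{sec:model}
We recall the model of \cite{DRS}. Fix an iterate $\bw$, condition on it, and write $\bg=\nabla F(\bw)$. A stochastic gradient of fidelity $\theta>0$ is an independent copy of $\bg+\mathbf U(\theta)$, where
\begin{equation}
\E\,\mathbf U(\theta)=0,\qquad \E\,\mathbf U(\theta)\mathbf U(\theta)^{\top}=\theta^{-1}\bM,\qquad
\E\, e^{uU_i(\theta)}\le e^{u^2M_{ii}/2\theta}\quad(u\in\mathbb R,\ i\in[d]).
\label{eq:noise}
\end{equation}
The diagonal matrix $\bM=\bM(\bw)$ is unknown, and $S=S(\bw)$ denotes its trace. The coordinates of $\mathbf U(\theta)$ may be dependent. Our algorithm returns any coordinate with $M_{ii}=0$ exactly, so we take all $M_{ii}>0$ in the proofs.

Fidelity $\theta$ costs $C(\theta)$, where $C$ is unknown and strictly increasing, with $C(0+)=c_{\min}\ge0$. Averaging $n$ gradients costs $D(n)$, where $D$ is increasing and $D(1)=0$. For a per-round budget $B$, let $N$ be the largest $n$ with $B>nc_{\min}+D(n)$. We assume $N\ge2$. Oracle $n\in[N]$ returns the average of $n$ independent gradients of fidelity
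\[
\theta_n\defi C^{-1}\Big(\frac{B-D(n)}n\Big).
\]
Its answer has mean $\bg$ and covariance $\sigma_n^2\bM$, where $\sigma_n^2\defi1/(n\theta_n)$. Let $n_*$ minimize $\sigma_n^2$, and put
\[
\sigma_*^2\defi\sigma_{n_*}^2,\qquad\Delta_n\defi\sigma_n^2-\sigma_*^2,\qquad\rho_n\defi\ln(\sigma_n^2/\sigma_*^2).
\]
The benchmark is the average of $T$ answers of oracle $n_*$, whose mean squared error is $\sigma_*^2S/T$.

The budget per gradient, $(B-D(n))/n$, decreases strictly with $n$. Hence so does $\theta_n$, and
\begin{equation}
n\sigma_n^2\ \text{ is strictly increasing in } n.
\label{eq:mono}
\end{equation}
Conversely, every positive sequence satisfying \eqref{eq:mono} arises from a cost function: interpolate linearly between $(0,c_{\min})$ and the points $(1/(n\sigma_n^2),(B-D(n))/n)$. Property \eqref{eq:mono} gives $\rho_n\le\ln(n_*/n)$ for $n\le n_*$, and in particular $\sigma_1^2\le N\sigma_*^2$. It places no upper bound on $\sigma_n^2$ for $n>n_*$.

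Our rate $\eps=\eps(N,T)$ is the positive solution of
\begin{equation}
T\eps^3=\ln(1+N\eps).
\label{eq:eps}
\end{equation}
It is unique and increasing in $N$, because $\ln(1+Nu)/u^3$ decreases in $u$ from $\infty$ to $0$ and increases in $N$. The number $y=N\eps$ satisfies $y^2\le N^3/T\le2\max(y^2,y^3)$, so that
\[
\tfrac12\ln\Big(1+\sqrt{N^3/T}\Big)\le T\eps^3\le\ln\Big(1+\sqrt{N^3/T}\Big).
\]
The quantity $K\defi T\eps^2=\ln(1+N\eps)/\eps$ will act as the effective number of oracles. If $T>\ln(1+N)$, then $\eps<1$, and concavity of the logarithm gives
\begin{equation}
1\le\ln(1+N)\le K\le N,\qquad T^{-1/2}\le\eps\le\Big(\frac{\ln(1+N)}T\Big)^{1/3}.
\label{eq:basic}
\end{equation}
Throughout, $a\lesssim b$ means that $a$ is at most an absolute constant times $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\section{The Zoom-Grad Algorithm}
\label{sec:alg}
Zoom-Grad starts with the mini-batch sizes $1,2,4,\dots$ and adds binary digits to those that look promising. Define the \emph{level} $h(n)$ as the distance between the first and the last $1$ in the binary expansion of $n$. If $h(n)>0$, the \emph{parent} $p(n)$ is obtained by changing the last $1$ to $0$. For example, $13=1101_2$ has level $3$ and parent $12$. An oracle has at most one child of each level.

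Oracles are queried in \emph{stages} $j=0,1,\dots$, each with fresh answers. Put
\[
A\defi2400,\qquad\lambda\defi\lceil\ln T\rceil,\qquad H\defi\lceil\log_2(1/\eps)\rceil,\qquad s_j\defi A4^j\ell_j,
\]
where $\ell_j$ follows one of two schedules:
\[
\text{Schedule I: }\ \ell_j=1+\max(H-j,0),\qquad\qquad\text{Schedule II: }\ \ell_j=\lambda.
\]
In both cases $2s_j\le s_{j+1}\le4s_j$. Stage $j$ of oracle $n$ draws $s_j$ pairs of answers, except that stage $0$ draws $s_0+A\lambda$ pairs when $n\le T$. Let $V_{n,j}$ be the average of $\frac12\|\bX-\bX'\|_2^2$ over the pairs $(\bX,\bX')$ of the stage. This is an unbiased estimate of $\sigma_n^2S$.

An oracle is \emph{open} once it has started stage $0$, and $j_n$ denotes its last completed stage. The algorithm repeatedly selects the open oracle that minimizes
\begin{equation}
V_{n,j_n}\exp(-2^{1-j_n}),
\label{eq:index}
\end{equation}
with ties broken toward smaller $n$. The correction in \eqref{eq:index} is multiplicative, so the scale of the noise is not needed.

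The algorithm also makes $q\defi A\lceil\ln(NT)\rceil$ preliminary queries to oracle $1$. These answers and those of stage $0$ are left out of the average. We reserve
\[
\Gamma\defi q+\lceil20A(K\ell_0+K'\lambda)\rceil,\qquad K'\defi T\,\eps(\min(N,T),T)^2,
\]
rounds for them, and set $T'\defi T-\Gamma$. Lemma~\ref{lem:count} shows that this reserve suffices. We write $n_t$ and $\bX_t$ for the oracle and the answer of round $t$.

\begin{algorithm}[H]
\caption{Zoom-Grad}
\begin{algorithmic}[0]
\State {\bf Input:} $N$, $T$, and a schedule.
\State {\bf Initialization:} Query oracle $1$ for $q$ rounds. Then run stage $0$ of every power of two in $[N]$.
\Repeat
\State Select the open oracle $n$ that minimizes \eqref{eq:index}, and run its next stage $j=j_n+1$.
\State If $n$ has a child of level $j$ in $[N]$, run stage $0$ of that child.
\Until{$T$ rounds are used, interrupting the last stage if necessary.}
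\State Let $\cK$ be the first $T'$ rounds that belong to stages $j\ge1$, and set $\tG=(1/T')\sum_{t\in\cK}\bX_t$.
\For{$i=1:d$}
\State Let $I_i^0$ be the interval from the smallest to the largest of $X_{1,i},\dots,X_{q,i}$.
\State Let $I_i^1$ be the interval from the $\lceil T/24\rceil$th smallest to the $\lceil T/24\rceil$th largest of $X_{1,i},\dots,X_{T,i}$.
\State Project $\widetilde G_i$ onto $I_i^1$, and project the result onto $I_i^0$ to obtain $G_i$.
\EndFor
\State {\bf Output:} $\bG=(G_1,\dots,G_d)$.
\end{algorithmic}
\end{algorithm}

\section{Zoom-Grad Performance Guarantees}
\label{sec:main}
We first bound the error of Zoom-Grad, and then show that its worst-case rate cannot be improved. The gap-dependent bound involves only powers of two and children of nearly optimal oracles. For $\eta\in[0,1]$, let
\[
\cA_\eta\defi\Big\{n\in[N]:\ \Delta_n>\eta\sigma_*^2,\quad2^{-h(n)}\ge\eta,\quad\text{and either }h(n)=0\text{ or }\rho_{p(n)}\le6\cdot2^{-h(n)}\Big\}.
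\]

\begin{theorem}
\label{thm:main}
There are absolute constants $c_0,c_1$ such that, whenever $T\ge c_0\ln N$, Zoom-Grad satisfies
\[
\E\|\bG-\nabla F(\bw)\|_2^2\le Z_T\,S(\bw),\qquad Z_T\defi\frac{\sigma_*^2}T\,(1+c_1R_T),
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] Schedule I is used, and
\[
R_T=\eps\asymp\Big[\frac1T\ln\Big(1+\sqrt{N^3/T}\Big)\Big]^{1/3}.
\]
\item[(b)] Schedule II is used, $T\ge c_0(\ln N)(\ln T)^{3/2}$, and
\[
R_T=\eps^2\ln T+\inf_{0\le\eta\le1}\Big\{\eta+\frac{\ln T}T\sum_{n\in\cA_\eta}\frac{\sigma_*^2}{\Delta_n}\Big\}.
\]
\end{enumerate}
In both cases the unclipped estimate $\tG$ is unbiased, and it satisfies the same bound with $Z_T$ replaced by $\widetilde Z_T\defi Z_T+c_1T^{-10}\max_n\sigma_n^2$.
\end{theorem}

\begin{proof}
The proof has three steps. We first show that an open ancestor of $n_*$ can stand in for $n_*$ in the selection rule. We then express the error of the average through a pseudo-regret, ignoring oracles of very large variance. Finally, we show that clipping removes the effect of those oracles. The supporting lemmas are in the appendices. We take $c_0$ large, so that $T$ is large as well.

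Write $\xi_{n,j}\defi\ln(V_{n,j}/(\sigma_n^2S))\in[-\infty,\infty)$. Minimizing \eqref{eq:index} is the same as minimizing $\rho_n+\xi_{n,j_n}-2^{1-j_n}$. Let $a_h$ be $n_*$ with all binary digits after the first $h+1$ set to zero, and let $a_\infty=n_*$. Then $a_0$ is a power of two, and $a_{h+1}$ is either $a_h$ or its child of level $h+1$. Since $a_h\le n_*\le(1+2^{-h})a_h$, property \eqref{eq:mono} gives $\rho_{a_h}\le2^{-h}$.

Fix $H'\in\{H,\infty\}$ and consider any selection. Let $h\le H'$ be the largest index for which $a_h$ is open, and let $j$ be the last completed stage of $a_h$. If $h<H'$, then $a_{h+1}$ is a child of $a_h$ that is not yet open, so $j\le h$. Whether or not $h<H'$, we get $\rho_{a_h}\le2^{-j}+2^{-H'}$. Comparing the selected oracle $n$ with $a_h$ yields
\begin{equation}
\rho_n+\xi_{n,j_n}-2^{1-j_n}\le2^{-H'}+\xi_{a_h,j}-2^{-j},\qquad\text{where }\min(j,H')\le h\le H'.
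\label{eq:opt}
\end{equation}

Call oracle $n$ \emph{poor} if $\rho_n>3\ln T$, and let $\cK'$ be the set of $t\in\cK$ for which $n_t$ is not poor. Define
\[
\Reg\defi\sum_{t\in\cK'}\frac{\Delta_{n_t}}{\sigma_*^2},\qquad Y_i\defi\frac1{T'}\sum_{t\in\cK'}(X_{t,i}-g_i).
\]
Whether $t$ belongs to $\cK$, or to $\cK'$, is determined before $\bX_t$ is drawn. Thus $Y_i$ is a sum of martingale differences. As in the regret identities of \cite{NGSS,DRS},
\[
\E Y_i^2=\frac{M_{ii}}{T'^2}\,\E\sum_{t\in\cK'}\sigma_{n_t}^2\le\sigma_*^2M_{ii}\,\frac{T'+\E\,\Reg}{T'^2}.
\]
Lemma~\ref{lem:count} gives $\Gamma\le T/50$ and $\Gamma\lesssim TR_T$, and Lemma~\ref{lem:regret} derives $\E\,\Reg\lesssim TR_T$ from \eqref{eq:opt}. Hence
\begin{equation}
\E Y_i^2\le\frac{\sigma_*^2M_{ii}}T\Big(1+\frac{2\Gamma}T+\frac{4\,\E\,\Reg}T\Big)\le\frac{\sigma_*^2M_{ii}}T\,\big(1+O(R_T)\big).
\label{eq:Y}
\end{equation}

Let $\cP$ be the event that $\cK'\ne\cK$. Lemma~\ref{lem:clip} shows that $\Pr(\cP)\lesssim T^{-9}$. It also provides an event $\cB_i$, with $\Pr(\cB_i)\lesssim(NT)^{-12}$, outside which
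\begin{equation}
g_i\in I_i^0\cap I_i^1\qquad\text{and}\qquad|x-g_i|\le T^2\sigma_*\sqrt{M_{ii}}\quad\text{for all }x\in I_i^1.
\label{eq:boxes}
\end{equation}
Projection onto an interval containing $g_i$ does not increase the distance to $g_i$. Therefore $|G_i-g_i|\le|Y_i|$ outside $\cP\cup\cB_i$, and $|G_i-g_i|\le T^2\sigma_*\sqrt{M_{ii}}$ on $\cP\setminus\cB_i$. Moreover, $G_i\in I_i^0$ always holds, so Lemma~\ref{lem:moments} and \eqref{eq:mono} give
\[
\E(G_i-g_i)^4\le\sum_{t\le q}\E(X_{t,i}-g_i)^4\le3T\sigma_1^4M_{ii}^2\le3TN^2\sigma_*^4M_{ii}^2.
\]
Applying the Cauchy--Schwarz inequality on $\cB_i$, we obtain
\[
\E(G_i-g_i)^2\le\E Y_i^2+\sigma_*^2M_{ii}\Big(T^4\Pr(\cP)+N\sqrt{3T\Pr(\cB_i)}\Big)\le\E Y_i^2+O(T^{-5})\,\sigma_*^2M_{ii}.
\]
Since $R_T\ge\eps^2\ge1/T$, inserting \eqref{eq:Y} and summing over $i$ proves the bound for $\bG$.

The set $\cK$ always has exactly $T'$ elements, so $\tG-\bg$ is also a sum of martingale differences. Hence $\E\tG=\bg$, and
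\[
\E\|\tG-\bg\|_2^2=\frac S{T'^2}\,\E\sum_{t\in\cK}\sigma_{n_t}^2\le\sum_i\E Y_i^2+\frac{S\Pr(\cP)}{T'}\max_n\sigma_n^2.
\]
This proves the last assertion.
\end{proof}

For comparison, EE-Grad is given constants $\beta\ge\max_n\sigma_n^2$ and $P\ge S$. Theorem~1 of \cite{DRS} bounds its error by $(\sigma_*^2/T+\mathrm C_1\ln T/T^2+\mathrm C_2/T^2)S$, where $\mathrm C_2\ge2\sum_n\Delta_n$ and, after substituting the definitions given there,
\begin{equation}
\mathrm C_1=\frac{4\alpha d}c\Big(\frac PS\Big)^2\sum_{n:\Delta_n>0}\frac{\beta^2}{\Delta_n}.
\label{eq:old}
\end{equation}
Here $\alpha>2$ and $c$ is an absolute constant. Taking $\eta=0$ in part (b) and using $\eps^2\le N/T$ gives
\[
Z_T-\frac{\sigma_*^2}T\lesssim\frac{\ln T}{T^2}\Big(N\sigma_*^2+\sum_{n:\Delta_n>0}\frac{\sigma_*^4}{\Delta_n}\Big).
\]
If $n_*$ is unique, the bracket is at most $3\beta\sigma_*^2\sum_{n\ne n_*}1/\Delta_n$. Up to an absolute constant, our coefficient is then smaller than \eqref{eq:old} by at least the factor $d\,(P/S)^2\,\beta/\sigma_*^2$. Part (a) is uniform over the gaps, and it applies even when $N$ is exponential in $T$.

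In the converse, a \emph{procedure} is any adaptive, possibly randomized, rule that makes $T$ queries and outputs an arbitrary estimate $\bG$. It may know $B$, $D$, $c_{\min}$ and $\bM$.

\begin{theorem}
\label{thm:lower}
Let $N\ge2$, $T\ge1$, $d\ge1$ and $\bM=\mathbf I$. Every procedure satisfies
\[
\sup\frac{\E\|\bG-\bg\|_2^2}{\sigma_*^2S/T}\ \ge\ \max\Big\{1+\frac1{15}\min\Big(1,\frac\eps{\sqrt d}\Big),\ \ \frac{NT}{2^{dT+3}}\Big\},
\]
where the supremum is over $\bg\in\mathbb R^d$, the cost functions, and the noise laws of Section~\ref{sec:model}. The first bound holds even if the noise is known to be Gaussian.
\end{theorem}

\begin{proof}
For the first bound, we hide a small gain in precision in a block of oracles that is seldom queried, following the usual bandit construction \cite{ACFS,KL}. Let $u=\min(1,\eps/\sqrt d)$ and $\delta=u/3$. Put $b_0=1$ and $b_j=\lceil(1+u)b_{j-1}\rceil$, and let $J$ be the first index with $b_J>N$. Since $b_1=2$, we have $J\ge2$. Induction gives $1+ub_j\le(1+u)^{j+1}$. As $u\le\eps$, it follows that
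\[
J+1\ge\frac{\ln(1+Nu)}u\ge\frac{\ln(1+N\eps)}\eps=T\eps^2\ge dTu^2,
\]
and so $J\ge\frac23(J+1)\ge6dT\delta^2$.

Let block $0$ be $\{1\}$, and let block $j$ consist of the integers in $(b_{j-1},b_j]$, for $1\le j<J$. All noise is Gaussian. The reference instance has $\sigma_n^2=1$ for every $n$. Instance $j$ differs from it only on block $j$, where
\[
\sigma_1^{-2}=1+\delta\quad(j=0),\qquad\qquad\sigma_n^{-2}=\min\Big\{\sqrt{n/b_{j-1}},\,1+\delta\Big\}\quad(j\ge1).
\]
Each instance satisfies \eqref{eq:mono}, and so arises from a cost function. Instance $j$ has $\sigma_*^{-2}=1+\delta$, because $1+u\ge(1+\delta)^2$.

Draw $\bg$ from $\mathcal N(0,v\mathbf I)$. Under the reference instance, some block $j$ receives at most $T/J$ queries in expectation. Given $\bg$, the Kullback--Leibler divergence from the reference instance to instance $j$ for one answer in that block is $\frac d2(\sigma_n^{-2}-1-\ln\sigma_n^{-2})\le d\delta^2/4$. By the chain rule, the divergence between the two joint laws of $\bg$ and the history is at most $dT\delta^2/(4J)\le1/24$. By Pinsker's inequality, their total variation distance is below $1/4$. Under instance $j$, the block therefore receives at most $3T/4$ queries in expectation, and
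\[
\E\sum_{t=1}^T\sigma_{n_t}^{-2}\le T(1+3\delta/4).
\]
The sampling rule contributes no factor involving $\bg$ to the likelihood. Hence the posterior of $\bg$ under instance $j$ is Gaussian, with covariance $(v^{-1}+\sum_t\sigma_{n_t}^{-2})^{-1}\mathbf I$. By Jensen's inequality, every estimate has Bayes risk at least $d/(v^{-1}+T(1+3\delta/4))$. Letting $v\to\infty$ bounds the supremum below by
\[
\frac{1+\delta}{1+3\delta/4}\ge1+\frac\delta5=1+\frac u{15}.
\]

For the second bound, let the oracles $n\ge2$ be Gaussian with $n\sigma_n^2=2-1/n$. For $v\in(0,1]$, let $\bg=(1-v)\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Let the noise of oracle $1$ have independent coordinates, uniform on $\{-v,v\}$. Then \eqref{eq:noise} and \eqref{eq:mono} hold, and $\sigma_*^2\le\min(v^2,2/N)$. Draw $T$ answers of every oracle in advance. With probability $2^{-dT}$, all answers of oracle $1$ equal $\mathbf 1$. On this event the output is a fixed function $\Psi$ of the Gaussian answers and the internal randomness, which are independent of the event.

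Suppose first that $\|\Psi\|_2\ge\sqrt d/2$ almost surely when $v=1$. Since $\bg=0$ in that instance, its error is at least $2^{-dT}d/4$, and the ratio is at least $NT2^{-dT-3}$. Otherwise, $\{\|\Psi\|_2<\sqrt d/2\}$ has positive probability when $v=1$. The laws of the Gaussian answers for $v\in[0,1]$ are mutually absolutely continuous, and they are continuous in $v$ in total variation. This probability therefore stays bounded away from zero as $v\to0$. On that event $\|\Psi-\bg\|_2\ge\sqrt d/4$ for $v\le1/4$. Since $\sigma_*^2\le v^2$, the supremum is infinite.
\end{proof}

For fixed $d$ and $T\ge c_0\ln N$, the two theorems show that the minimax ratio to the optimal oracle is $1+\Theta(\eps)$. They also show, through \eqref{eq:basic}, that this ratio tends to one if and only if $T/\ln N\to\infty$. The condition on $T$ in Theorem~\ref{thm:main}(a) has the right order: if $dT\le\frac12\log_2N$, every procedure loses a factor of at least $\sqrt N/8$ in the worst case.

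\section{Convergence of SGD for Strongly Convex Objectives}
We now apply Theorem~\ref{thm:main} in the optimization setting of \cite{DRS}. Let $F$ be $m$-strongly convex with an $L$-Lipschitz gradient and minimizer $\bw_*$, and suppose that $S(\bw)=\|\nabla F(\bw)\|_2^2$. The cost function may vary deterministically with the iteration $k$. We write $Z_{T,k}$ and $\widetilde Z_{T,k}$ for the corresponding quantities in Theorem~\ref{thm:main}, and set $J_k\defi\E F(\bw_k)-F(\bw_*)$.

\begin{theorem}
\label{thm:sgd}
Suppose that the conditions of Theorem~\ref{thm:main} hold on iteration $k$. If $Z_{T,k}\le1$, the update $\bw_{k+1}=\bw_k-\bG/L$ satisfies
\[
J_{k+1}\le\Big(1-\frac mL(1-Z_{T,k})\Big)J_k.
\]
If $0<\eta_k<2/(L(1+\widetilde Z_{T,k}))$, the update $\bw_{k+1}=\bw_k-\eta_k\tG$ satisfies
\[
J_{k+1}\le\Big(1-2m\eta_k+mL\eta_k^2(1+\widetilde Z_{T,k})\Big)J_k.
\]
\end{theorem}

\begin{proof}
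We use the standard descent argument \cite{BCN}. Let $\bg=\nabla F(\bw_k)$. For the first update, smoothness gives
\[
F(\bw_{k+1})-F(\bw_k)\le-\frac{\bg^\top\bG}L+\frac{\|\bG\|_2^2}{2L}=\frac{\|\bG-\bg\|_2^2-\|\bg\|_2^2}{2L}.
\]
Given $\bw_k$, the right side has expectation at most $-(1-Z_{T,k})\|\bg\|_2^2/(2L)$. For the second update, smoothness and unbiasedness give
\[
\E[F(\bw_{k+1})\mid\bw_k]-F(\bw_k)\le-\eta_k\Big(1-\frac{L\eta_k}2(1+\widetilde Z_{T,k})\Big)\|\bg\|_2^2.
\]
In both cases the coefficient of $\|\bg\|_2^2$ is deterministic and nonpositive. Strong convexity gives $\|\bg\|_2^2\ge2m(F(\bw_k)-F(\bw_*))$, and taking expectations completes the proof.
\end{proof}

Replacing $Z_{T,k}$ or $\widetilde Z_{T,k}$ by $\sigma_*^2/T$ gives the contraction factor obtained in \cite{DRS} for the optimal oracle. Our additional term does not depend on the iterate. By contrast, for fixed $P$, the constant \eqref{eq:old} grows like $\|\nabla F(\bw_k)\|_2^{-4}$ as $\bw_k$ approaches $\bw_*$.

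\section{An Illustrative Example}
Take $C(\theta)=1+\theta^2$, $D(n)=n-1$ and $B=2N-1+\delta$, where $0<\delta\le2$. The largest feasible size is $N$. With $x_0=(B+1)/4$, we have
\[
\sigma_n^{-4}=2\big(x_0^2-(n-x_0)^2\big),\qquad\sigma_*^2\asymp1/N,\qquad\sigma_N^2=(N\delta)^{-1/2}.
\]
EE-Grad averages at least two answers of oracle $N$, so its error is at least $2\sigma_N^2S/T^2$. For any fixed $N$ and $T\ge2N$, its ratio to the optimal oracle is therefore unbounded as $\delta\to0$. The ratio in Theorem~\ref{thm:main}(a) does not depend on $\delta$.

Part (b) also benefits from the curvature of this example. Here $\rho_n\ge\frac12(n/x_0-1)^2-N^{-2}$, and every level $h$ satisfies $2^h\le N$. The parent of a level-$h$ member of $\cA_\eta$ thus lies within relative distance $O(2^{-h/2})$ of $x_0$. This leaves $O(2^{h/2})$ possible parents once $h$ exceeds an absolute constant, and the lower levels contain $O(\ln N)$ oracles. Hence $|\cA_\eta|\lesssim\ln N+\eta^{-1/2}$. If $N$ is at most a fixed power of $T$, the choice $\eta=(\ln T/T)^{2/5}$ gives $R_T=O((\ln T/T)^{2/5})$.

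\section{Discussion}
We showed that the monotonicity built into the cost-fidelity model reduces the number of rounds needed to compete with the optimal mini-batch oracle to order $\ln N$. We identified the minimax excess error up to constants, and attained it without prior information on the noise. We also improved the gap-dependent bound of \cite{DRS}, and obtained contraction factors for SGD that hold uniformly over the iterates.

The absolute constants in our proofs are large, so the results concern rates and do not establish an advantage at small $T$. The two parts of Theorem~\ref{thm:main} use different schedules. The clipped estimate may be biased, while the unbiased one retains the term $T^{-10}\max_n\sigma_n^2$. Finally, our upper bound is uniform in $d$ and our lower bound weakens as $d$ grows. The best rate when many independent coordinates help to estimate the variances remains open.

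\appendix
\numberwithin{equation}{section}

\section{Moments of the Normalized Noise}
Call a random variable $Z$ \emph{standard} if $\E Z=0$, $\E Z^2=1$ and $\E e^{uZ}\le e^{u^2/2}$ for all real $u$. A sum of $n$ independent standard variables, divided by $\sqrt n$, is standard. By \eqref{eq:noise}, the variable $(X_{t,i}-g_i)/(\sigma_{n_t}\sqrt{M_{ii}})$ is therefore standard given the past.

\begin{lemma}
\label{lem:moments}
A standard variable $Z$ satisfies $\E Z^4\le3$, $\E|Z|^3\le\sqrt3$, and $\E e^{uZ^2}\le(1-2u)^{-1/2}$ for $0\le u<1/2$. Each of $\Pr(Z>0)$ and $\Pr(Z<0)$ is at least $1/12$.
\end{lemma}
\begin{proof}
We have $1+u^2/2+u^4\E Z^4/24\le\E\cosh(uZ)\le e^{u^2/2}$. Letting $u\to0$ gives $\E Z^4\le3$, and the Cauchy--Schwarz inequality bounds the third moment. For an independent $\zeta\sim\mathcal N(0,1)$,
\[
\E e^{uZ^2}=\E e^{\sqrt{2u}\,\zeta Z}\le\E e^{u\zeta^2}=(1-2u)^{-1/2}.
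\]
Finally, $1\le\E|Z|\,\E|Z|^3$, so $\E Z_+=\frac12\E|Z|\ge1/\sqrt{12}$. Hence $\Pr(Z>0)\ge(\E Z_+)^2/\E Z^2\ge1/12$. The same argument applies to $-Z$.
\end{proof}

\section{Concentration of the Variance Estimates}
We use the Berry--Esseen inequality in the following form \cite{Shev}. For independent centered variables whose variances sum to one, the distribution function of their sum differs from the standard normal one by at most the sum of their third absolute moments.

\begin{lemma}
\label{lem:conc}
Let $V$ be the estimate computed from $s$ pairs of answers of oracle $n$, and let $\xi=\ln(V/(\sigma_n^2S))$. For $x>0$ and $T\ge2$,
\begin{align}
\Pr(\xi>x)&\le e^{-sx^2/8},\qquad\Pr(\xi>\ln T)\le e^{-(T-1)/8},\label{eq:up}\\
\Pr(\xi\le-x)&\le e^{-s\min(x,1)^2/24}.\label{eq:low}
\end{align}
Moreover, stage $0$ of every oracle satisfies
\begin{equation}
\Pr(\xi_{n,0}\le-x)\le e^{-10x}\qquad\text{for }1\le x\le\ln T.
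\label{eq:small}
\end{equation}
\end{lemma}
\begin{proof}
The variable $e^\xi$ is the average of $s$ independent copies of
\[
W=\sum_{i=1}^d\frac{M_{ii}}SZ_i^2,\qquad Z_i=\frac{X_i-X_i'}{\sigma_n\sqrt{2M_{ii}}}.
\]
Each $Z_i$ is a normalized sum of $2n$ independent standard variables. The weights $M_{ii}/S$ sum to one, so $\E f(W)\le\max_i\E f(Z_i^2)$ for every convex $f$, whatever the dependence among the coordinates.

For $0\le u\le1/4$, Lemma~\ref{lem:moments} gives $\E e^{u(W-1)}\le e^{-u}(1-2u)^{-1/2}\le e^{2u^2}$. Chernoff's bound with $u=\min(y,1)/4$ yields $\Pr(e^\xi>1+y)\le e^{-s\min(y^2,y)/8}$ for $y>0$. Since $e^x-1\ge\max(x,x^2)$, both parts of \eqref{eq:up} follow.

Since $W\ge0$ and $\E W^2\le3$, we have $\E e^{-uW}\le1-u+3u^2/2\le e^{-u+3u^2/2}$ for $u\ge0$. Hence $\Pr(e^\xi\le1-y)\le e^{-sy^2/6}$. As $1-e^{-x}\ge\min(x,1)/2$, this proves \eqref{eq:low}.

If $n\le T$, stage $0$ has $s\ge A\lambda$, and \eqref{eq:small} follows from \eqref{eq:low}. It also follows from \eqref{eq:low} when $x\le10$, because $s\ge A=2400$. It remains to treat $n>T$ and $10<x\le\ln T$. Put $v=e^{-x}$, so that $v\ge1/n$. The distribution function of $Z_i$ is within $\sqrt{3/(2n)}$ of the standard normal one, and $z\mapsto e^{-z^2/v}$ has total variation $2$. Integration by parts gives
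\[
\E e^{-W/v}\le\max_i\E e^{-Z_i^2/v}\le(1+2/v)^{-1/2}+\sqrt{6/n}\le\big(2^{-1/2}+\sqrt6\big)\sqrt v.
\]
Therefore $\Pr(e^\xi\le v)\le(e\,\E e^{-W/v})^s\le(9e^{-x/2})^s\le e^{-sx/4}\le e^{-10x}$.
\end{proof}

Every stage uses fresh answers, and it is known at its start whether enough rounds remain to complete it. Thus these bounds hold for each completed stage, conditionally on the history before that stage. A run contains at most $T$ stages, so union bounds over its stages cost a factor $T$, however large $N$ is.

\section{Number of Open Oracles}
\begin{lemma}
\label{lem:count}
Under the conditions of Theorem~\ref{thm:main}, every run opens at most $10K$ oracles, and spends at most $\Gamma$ rounds on preliminary queries and on stage $0$. Moreover, $\Gamma\lesssim TR_T$ and $\Gamma\le T/50$.
\end{lemma}
\begin{proof}
Fix an integer $x\in[2,N]$. Put $u=\eps(x,T)<1$ and $K_x=Tu^2=\ln(1+xu)/u$. We claim that at most $10K_x$ oracles in $[x]$ are opened. If $xu\le2$, then $x\le2K_x$ and the claim is clear. Otherwise, let $b=\lceil\log_2(1/u)\rceil$, so that $1/u\le2^b<2/u<x$. Each interval $[2^a,2^{a+1})$ contains at most $2^b$ integers of level at most $b$. The number of such integers in $[x]$ is therefore at most
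\[
2^b+2^b(\log_2x-b+1)\le\frac2u\big(2+\log_2(xu)\big)\le9K_x.
\]
An oracle of level $h>b$ is opened only after its parent has completed stage $h$, which takes more than $4^h$ rounds. Distinct oracles of level $h$ have distinct parents. Thus at most $\sum_{h>b}T4^{-h}\le K_x$ oracles of these levels are opened, which proves the claim.

Taking $x=N$ and $x=\min(N,T)$ shows that stage $0$ uses at most $20A(K\ell_0+K'\lambda)$ rounds in total. This gives the first two assertions.

By \eqref{eq:basic}, we have $q\lesssim K+\lambda$. Under Schedule I, $K\ell_0=K(H+1)\le K2^H\le2T\eps$, and
\[
\lambda\le K'\lambda\le T^{1/3}\big(\ln(1+T)\big)^{2/3}\lambda\lesssim\sqrt T\le T\eps.
\]
Hence $\Gamma/T\lesssim\eps\le(2/c_0)^{1/3}$. Under Schedule II, $K'\le K$ gives $\Gamma/T\lesssim\eps^2\ln T\le(2/c_0)^{2/3}$. In both cases $\Gamma\lesssim TR_T$, and $\Gamma\le T/50$ for large $c_0$.
\end{proof}

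\section{Pseudo-Regret of the Two Schedules}
\begin{lemma}
\label{lem:regret}
Under the conditions of Theorem~\ref{thm:main}, $\E\,\Reg\lesssim TR_T$.
\end{lemma}
\begin{proof}
\emph{Schedule I.} Draw the answers for all stages of all oracles in advance, so that every $\xi_{n,j}$ is defined and these variables are independent. Let
\[
\Xi\defi\sup\big\{(\xi_{a_h,j}-2^{-j})_+:\ j\ge0,\ \min(j,H)\le h\le H\big\}.
\]
For each $j$, there are $\ell_j$ admissible values of $h$. By \eqref{eq:up},
\[
\E[e^{4\Xi}-1]\le\sum_{j\ge0}\ell_j\int_0^\infty4e^{4x}e^{-s_j(2^{-j}+x)^2/8}\,dx
\le\sum_{j\ge0}\ell_je^{-2\ell_j}\int_0^\infty4e^{4x-4^jx^2/8}\,dx.
\]
The last integral is $O(2^{-j})$. We have $2^{-j}=2^{-H}2^{\ell_j-1}$ for $j\le H$, and $\ell_j=1$ for $j>H$. Summing gives $\E[e^{4\Xi}-1]\lesssim2^{-H}\le\eps$. The oracles with $\rho_n\le4(\eps+\Xi)$ contribute at most $T(e^{4\eps+4\Xi}-1)$ to $\Reg$, and this has expectation $O(T\eps)$.

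Now suppose that $\rho_n>4(\eps+\Xi)$. By \eqref{eq:opt} with $H'=H$, oracle $n$ passes from stage $j$ to stage $j+1$ only if
\begin{equation}
\xi_{n,j}<2^{1-j}-\tfrac34\rho_n.
\label{eq:continue}
\end{equation}
For each $n$ with $4\eps<\rho_n\le3\ln T$, let $\tau_n$ be the first $j\ge0$ at which \eqref{eq:continue} fails, and put
\[
Q_n\defi2(e^{\rho_n}-1)\sum_{j\ge0}s_{j+1}\ind\{\tau_n>j\}.
\]
Set $Q_n=0$ for all other $n$. The remaining part of $\Reg$ is at most the sum of $Q_n$ over the opened oracles. We show that $\E Q_n\lesssim1/\eps$.

If $4\eps<\rho_n\le8$, choose $j_0\ge0$ with $\rho_n/16<2^{-j_0}\le\rho_n/8$. For $j\ge j_0$, condition \eqref{eq:continue} implies $\xi_{n,j}<-2^{-j_0}$, so \eqref{eq:low} gives $\Pr(\tau_n>j)\le\exp(-4^{j-j_0})$. Since $2s_j\le s_{j+1}\le4s_j$, we obtain $\E Q_n\lesssim\rho_ns_{j_0}\lesssim2^{j_0}\ell_{j_0}$. The inequality $\rho_n>4\eps$ forces $j_0\le H+1$. Hence $2^{j_0}\ell_{j_0}\le2^{H+1}\le4/\eps$.

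If $8<\rho_n\le3\ln T$, condition \eqref{eq:continue} implies $\xi_{n,j}<-\rho_n/3<-1$. By \eqref{eq:small}, $\Pr(\tau_n>0)\le e^{-\rho_n}$. By independence and \eqref{eq:low}, $\Pr(\tau_n>j)\le e^{-\rho_n}e^{-s_j/24}$ for $j\ge1$. Hence
\[
\E Q_n\lesssim s_1+\sum_{j\ge1}s_je^{-s_j/24}\lesssim H+1\lesssim1/\eps.
\]

Whether oracle $n$ is ever opened is determined by the stages of the other oracles, while $Q_n$ depends only on the stages of $n$. The two are independent, and Lemma~\ref{lem:count} gives
\[
\E\sum_{n\text{ opened}}Q_n=\sum_n\Pr(n\text{ is opened})\,\E Q_n\lesssim K/\eps=T\eps.
\]

\emph{Schedule II.} By Lemma~\ref{lem:conc}, with probability at least $1-2T^{-99}$, every completed stage satisfies $|\xi_{n,j}|\le2^{-j}$. Since $\Reg\le T^4$ always holds, the complementary event contributes $O(1)$ to $\E\,\Reg$, and $1\le TR_T$.

On the good event, \eqref{eq:opt} with $H'=\infty$ shows that every selected oracle has $\rho_n\le3\cdot2^{-j_n}$. Thus oracle $n$ starts a stage $j\ge1$ only if $\rho_n\le6\cdot2^{-j}$. This has two consequences. First, every opened $n$ with $h(n)>0$ satisfies $\rho_{p(n)}\le6\cdot2^{-h(n)}$. Second, a suboptimal oracle that appears in $\cK$ has $\rho_n\le3$, so $\rho_n\asymp\Delta_n/\sigma_*^2$, and it appears $O(\lambda/\rho_n^2)$ times. Its contribution to $\Reg$ is therefore $O(\lambda\sigma_*^2/\Delta_n)$.

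Fix $\eta\in[0,1]$. The oracles with $\Delta_n\le\eta\sigma_*^2$ contribute at most $T\eta$. Any other opened oracle lies in $\cA_\eta$ or has $2^{-h(n)}<\eta$, and the latter is possible only if $\eta>0$. Stage $h$ takes more than $4^h\lambda$ rounds, so at most $T4^{-h}/\lambda$ oracles of level $h\ge1$ are opened. There are thus $O(T\eta^2/\lambda)$ oracles of the latter kind, each contributing $O(\lambda/\eta)$. Altogether,
\[
\Reg\lesssim T\eta+\lambda\sum_{n\in\cA_\eta}\frac{\sigma_*^2}{\Delta_n}
\]
on the good event. Taking the infimum over $\eta$ proves the lemma.
\end{proof}

\section{Poor Oracles and the Clipping Intervals}
\begin{lemma}
\label{lem:clip}
Under the conditions of Theorem~\ref{thm:main}, $\Pr(\cP)\lesssim T^{-9}$. For each $i\in[d]$, the event $\cB_i$ that \eqref{eq:boxes} fails has probability $O((NT)^{-12})$.
\end{lemma}
\begin{proof}
Let $\mathcal U$ be the event that some completed stage has $\xi>\ln T$. By \eqref{eq:up}, $\Pr(\mathcal U)\le Te^{-(T-1)/8}$. Outside $\mathcal U$, inequality \eqref{eq:opt} with $H'=\infty$ shows that a poor oracle passes from stage $j$ to stage $j+1$ only if
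\begin{equation}
\xi_{n,j}\le\ln T+2-\rho_n\le-\ln T.
\label{eq:poor}
\end{equation}
On $\cP\setminus\mathcal U$, some completed stage $0$ therefore has $\xi\le-\ln T$. By \eqref{eq:small}, $\Pr(\cP)\le\Pr(\mathcal U)+T\cdot T^{-10}\lesssim T^{-9}$.

We next bound the number of rounds spent on poor oracles. Let $\Lambda$ be the total number of pairs in the completed stages with $\xi\le-1$. For a stage of $s\ge A$ pairs, \eqref{eq:low} gives
\[
\E\big[\exp(s\,\ind\{\xi\le-1\}/48)\,\big|\,\text{past}\big]\le1+e^{-s/48}\le1+e^{-50}.
\]
Iterating over at most $T$ stages yields $\E e^{\Lambda/48}\le\exp(Te^{-50})$. By Markov's inequality, $\Pr(\Lambda>T/400)\le e^{-T/20000}$. Stage $j+1$ uses at most $2s_{j+1}\le8s_j$ rounds. By \eqref{eq:poor} and Lemma~\ref{lem:count}, outside $\mathcal U\cup\{\Lambda>T/400\}$ the poor oracles receive at most $\Gamma+8\Lambda\le T/25$ queries.

Fix $i$. By the sub-Gaussian tail bound, with probability at least $1-2Te^{-T/2}$ we have $|X_{t,i}-g_i|\le\sigma_{n_t}\sqrt{TM_{ii}}$ for all $t$. An oracle that is not poor has $\sigma_n\le T^{3/2}\sigma_*$. On these events, fewer than $\lceil T/24\rceil$ of the values $X_{t,i}$ are farther than $T^2\sigma_*\sqrt{M_{ii}}$ from $g_i$. This gives the second part of \eqref{eq:boxes}.

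By Lemma~\ref{lem:moments}, each $X_{t,i}$ exceeds $g_i$ with conditional probability at least $1/12$, and the same holds for falling below $g_i$. By the Azuma--Hoeffding inequality, at least $T/24$ of these values lie on each side of $g_i$, except with probability at most $2e^{-T/288}$. In that case $g_i\in I_i^1$. Similarly, $\Pr(g_i\notin I_i^0)\le2(11/12)^q\le2(NT)^{-200}$.

Adding these probabilities gives $\Pr(\cB_i)\lesssim e^{-T/20000}+(NT)^{-200}$. We have $e^{-T/40000}\lesssim T^{-12}$, and $e^{-T/40000}\le N^{-12}$ when $T\ge c_0\ln N$ with $c_0$ large. Multiplying these two bounds completes the proof.
\end{proof}

\end{document}
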